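# A Short Proof of the Steady-State Bound for an Adaptive Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mileounis, Babadi, Kalouptsidis and Tarokh bounded the steady-state error of the Sparse Adaptive Orthogonal Matching Pursuit (SpAdOMP) algorithm by solving three coupled difference inequalities built on the analysis of CoSaMP. In this paper their bound is derived from one linear inequality, which is proved from first principles. The inequality holds exactly along every sample path and carries an explicit remainder, made up of the terms discarded by direct averaging and the other approximations of the original analysis. Under those approximations, and under the step-size and stability conditions of the original proof, it yields the bound with smaller constants.**

***Index Terms*—Adaptive filters, compressed sensing, greedy algorithms, hard thresholding, steady-state analysis.**

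## I. INTRODUCTION

The impulse response of a communication channel is often long, although only a few of its taps are significant. An adaptive filter can exploit this structure if it learns the positions of those taps together with their values.

In the batch setting, two families of greedy methods address this task. CoSaMP [2] and Subspace Pursuit [3] enlarge a candidate support, solve a Least Squares (LS) problem on it, and prune the result. Iterative Hard Thresholding (IHT) [4] prunes after a single gradient step. The analysis of IHT is particularly short [5], because each iterate is compared directly with the unknown vector.

Mileounis et al. [1] obtained SpAdOMP from CoSaMP by updating the proxy recursively and replacing the LS stage with one Least Mean Squares (LMS) iteration. Their Theorem 1 bounds its steady-state error. The algorithm and the bound are reviewed by Theodoridis et al. in [7]. Chouvardas et al. [8] proved a related bound for a distributed algorithm with a different proxy, modelled on Hard Thresholding Pursuit [6]. Flokas and Maragos [9] studied LMS followed by hard thresholding. We know of no proof of the SpAdOMP bound other than that of [1].

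That proof follows three distances: from the estimate to the true vector, from the LMS iterate to a Wiener solution, and from an LS solution to the true vector. Both reference solutions move whenever the support changes. Controlling them takes four lemmas of [2], an estimate on the symmetric difference of consecutive supports, and a nonlinear system of recursions.

This paper analyses SpAdOMP in the manner of IHT. The normal equations remove the Wiener solution from the averaged update, so only the distance from the LMS iterate to the true vector has to be followed. No LS solution is introduced, consecutive supports are never compared, and no result on CoSaMP is invoked.

The tools are known. Comparing a gradient step with the true vector is the method of [4], [5]. The thresholding inequality (13) below is Foucart's argument [5], [6], which refines [2, Lemma 4.2]. Its use for both identification and pruning follows the treatment of CoSaMP in [5], [10]. Our contribution is the reduction of the adaptive analysis to these tools.

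Section II recalls the algorithm and the bound of [1]. Section III makes the approximations explicit and states the result. Examples are given in Section IV and conclusions in Section V. The proof is in the Appendix.

## II. THE SpAdOMP ALGORITHM AND ITS ERROR BOUND

The observations are

$$y(n)=\boldsymbol\phi^T(n)\boldsymbol c+\eta_n,\qquad n\ge1, \tag{1}$$

where $\boldsymbol c\in\mathbb C^N$ is $s$-sparse. The matrix $\boldsymbol\Phi(n)$ has rows $\boldsymbol\phi^T(1),\dots,\boldsymbol\phi^T(n)$, and the vectors $\boldsymbol y(n)$, $\boldsymbol\eta(n)$ collect the first $n$ outputs and noise samples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $*$ for conjugation and $H$ for conjugate transposition. For an index set $U$, the vector $\boldsymbol x_{|U}$ agrees with $\boldsymbol x$ on $U$ and vanishes elsewhere.

### A. The algorithm

SpAdOMP has a forgetting factor $\lambda\in(0,1]$ and a step size $\mu>0$. It is listed in Table I. As in the proof in [1], the iterate $\boldsymbol w(n)$ is supported on $\Lambda(n)$. Note that $|\Lambda(n)|\le3s$.

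**TABLE I. SpAdOMP [1], started from $\boldsymbol c(0)=\boldsymbol w(0)=\boldsymbol 0$**

| Step | Operation at time $n\ge1$ |
|---|---|
| Proxy | $\boldsymbol p(n)=\sum_{i=1}^{n-1}\lambda^{n-1-i}\boldsymbol\phi^*(i)v(i)$, computed recursively |
| Identification | $\Omega(n)=$ support of the $2s$ largest entries of $\boldsymbol p(n)$ |
| Merger | $\Lambda=\Lambda(n)=\Omega(n)\cup\operatorname{supp}\boldsymbol c(n-1)$ |
| Prediction error | $\varepsilon(n)=y(n)-\boldsymbol\phi^T(n)\boldsymbol w_{\vert\Lambda}(n-1)$ |
| LMS | $\boldsymbol w(n)=\boldsymbol w_{\vert\Lambda}(n-1)+\mu\boldsymbol\phi^*_{\vert\Lambda}(n)\varepsilon(n)$ |
| Pruning | $\boldsymbol c(n)$ keeps the $s$ largest entries of $\boldsymbol w(n)$ |
| Residual | $v(n)=y(n)-\boldsymbol\phi^T(n)\boldsymbol c(n)$ |

Let $\boldsymbol D(n)$ be diagonal, with weight $\lambda^{n-i}$ on sample $i$, and put $\boldsymbol A(n)=\boldsymbol D^{1/2}(n)\boldsymbol\Phi(n)$. Its columns indexed by $U$ form $\boldsymbol A_U(n)$.

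**Definition 1** ([1]). *The Exponentially-weighted Restricted Isometry Property (ERIP) of order $k$ holds at time $n$ if*

$$\delta_k(\lambda,n):=\max_{|U|\le k}\|\boldsymbol A_U^H(n)\boldsymbol A_U(n)-\boldsymbol I\|<1. \tag{2}$$

The statistics $\boldsymbol R=\mathbb E\{\boldsymbol\phi^*(n)\boldsymbol\phi^T(n)\}$ and $\boldsymbol r=\mathbb E\{\boldsymbol\phi^*(n)y(n)\}$ are taken to be independent of $n$. The smallest eigenvalue of $\boldsymbol R$ is $\lambda_M>0$, and the largest is $\lambda_{\max}$. The Wiener solution $\boldsymbol w_o(n)$ is the vector supported on $\Lambda(n)$ that satisfies

$$[\boldsymbol R\boldsymbol w_o(n)]_{|\Lambda(n)}=\boldsymbol r_{|\Lambda(n)}. \tag{3}$$

Its error is $e_o(n)=y(n)-\boldsymbol\phi^T(n)\boldsymbol w_o(n)$. We abbreviate

$$\epsilon_1(n)=\|\boldsymbol c-\boldsymbol c(n)\|,\qquad \nu(n)=\|\boldsymbol D^{1/2}(n)\boldsymbol\eta(n)\|,\qquad g(n)=\|\boldsymbol\phi_{|\Lambda(n)}(n)\|\,|e_o(n)|.$$

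### B. The bound of Mileounis et al.

Theorem 1 of [1] states that, for large $n$,

$$\epsilon_1(n)\lesssim C_1(n)\nu(n)+C_2(n)g(n). \tag{4}$$

The meaning of $\lesssim$ is spelled out in Section III-A. With $q=1-\mu\lambda_M$ and $\delta_k=\delta_k(\lambda,n)$, the constants in [1, Eqs. (35)–(37)] are

$$C_1=\frac{(1+4q)\beta+4\sqrt2\,q\xi}{\Delta},\qquad C_2=\frac{4\mu}{\Delta},\qquad \Delta=1-2q-(1+4q)\alpha-4\sqrt2\,q\gamma, \tag{5}$$

where

$$\gamma=\frac{\delta_{2s}+\delta_{4s}}{1-\delta_{2s}},\qquad \xi=\frac{2\sqrt{1+\delta_{2s}}}{1-\delta_{2s}},$$

$$\alpha=2\Big(1+\frac{\delta_{4s}}{1-\delta_{3s}}\Big)\gamma,\qquad \beta=\frac{2}{\sqrt{1-\delta_{3s}}}+2\Big(1+\frac{\delta_{4s}}{1-\delta_{3s}}\Big)\xi .$$

Two conditions enter through the appendix of [1]. The first, stated at its end, is $\Delta(n)>0$. The second, implicit in its Eq. (17), is that the principal submatrices $\boldsymbol R_U$ of $\boldsymbol R$ obey

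$$\|\boldsymbol I-\mu\boldsymbol R_U\|\le q\qquad\text{for }|U|\le3s, \tag{6}$$

with $q=1-\mu\lambda_M$. This is true whenever $\mu\le2/(\lambda_M+\lambda_{\max})$. Some such conditions are necessary, since otherwise the constants (5) can be negative.

We allow any $q\in[0,1)$ that satisfies (6). For every $0<\mu<2/\lambda_{\max}$, one such choice is $q=\|\boldsymbol I-\mu\boldsymbol R\|$.

## III. STEADY-STATE ANALYSIS

### A. The approximations

The symbol $\lesssim$ in (4) covers four simplifications made in [1].

1) *Direct averaging* ([11]; used for [1, Eq. (17)]). In the weight-error recursion, $\boldsymbol\phi^*(n)\boldsymbol\phi^T(n)$ is replaced by $\boldsymbol R$. This discards

$$\boldsymbol a(n)=\mu\Big[\big(\boldsymbol R-\boldsymbol\phi^*(n)\boldsymbol\phi^T(n)\big)\big(\boldsymbol w_{|\Lambda(n)}(n-1)-\boldsymbol w_o(n)\big)\Big]_{|\Lambda(n)}.$$

2) *Negligible proxy lag* (after [1, Eq. (33)]). The effect of the older estimates stored in the proxy is ignored. This discards the vector $\boldsymbol\theta(n)$ with entries

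$$\theta_i(n)=\lambda^{(n-1-i)/2}\boldsymbol\phi^T(i)\big(\boldsymbol c(n-1)-\boldsymbol c(i)\big),\qquad 1\le i\le n-1.$$

3) *Sample statistics* (before [1, Eq. (25)]). The pair $\boldsymbol R,\boldsymbol r$ is identified with

$$\hat{\boldsymbol R}(n)=t\boldsymbol A^H(n)\boldsymbol A(n),\qquad \hat{\boldsymbol r}(n)=t\boldsymbol A^H(n)\boldsymbol D^{1/2}(n)\boldsymbol y(n).$$

In [1] the normalization is $t=1$; any $t>0$ may be used here. This discards

$$\kappa(n)=\|\boldsymbol r-\hat{\boldsymbol r}(n)\|+\big(\|\boldsymbol c\|+\sqrt2\,\nu(n)\big)\|\boldsymbol R-\hat{\boldsymbol R}(n)\|.$$

4) *Steady state* (from Eq. (32) to Eq. (33) of [1]). Error norms, isometry constants and noise levels at times $n-1$ and $n$ are identified.

Let $\boldsymbol r_\eta=\boldsymbol r-\boldsymbol R\boldsymbol c=\mathbb E\{\boldsymbol\phi^*(n)\eta_n\}$. We collect the discarded terms in

$$\zeta(n)=\sqrt3\,\|\boldsymbol a(n)\|+6\|\boldsymbol\theta(n)\|+\sqrt3\,\mu\min\{\|\boldsymbol r_\eta\|,\kappa(n-1)\}. \tag{7}$$

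Thus $\lesssim$ denotes an inequality obtained from an exact one by dropping $\zeta(n)$ and making identification 4). If the noise is uncorrelated with the regressor, then $\boldsymbol r_\eta=\boldsymbol 0$ and simplification 3) is not needed.

### B. Steady-state error of SpAdOMP

Define

$$u(n)=\sqrt3\,\|\boldsymbol w(n)-\boldsymbol c\|,\qquad \rho(n)=q+\sqrt6\,(1+q)\,\delta_{4s}(\lambda,n). \tag{8}$$

**Theorem 1.** *Let the input be stationary with non-singular $\boldsymbol R$, and let $q\in[0,1)$ satisfy (6).*

*(a) The estimate $\boldsymbol c(n)$ is $s$-sparse and $\epsilon_1(n)\le u(n)$. For every $n\ge2$ with $\rho(n-1)<1$, and with no approximation,*

$$u(n)\le\rho(n-1)u(n-1)+6(1+q)\nu(n-1)+\sqrt3\,\mu g(n)+\zeta(n). \tag{9}$$

*(b) If $\rho(n)<1$ for large $n$, then, in the sense of Section III-A,*

$$\epsilon_1(n)\lesssim K_1(n)\nu(n)+K_2(n)g(n), \tag{10}$$

*where*

$$K_1(n)=\frac{6(1+q)}{1-\rho(n)},\qquad K_2(n)=\frac{\sqrt3\,\mu}{1-\rho(n)}. \tag{11}$$

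*(c) Suppose, as in [1], that $q=1-\mu\lambda_M$ and that, for large $n$, the ERIP of order $4s$ holds and $\Delta(n)>0$. For these $n$ we have $\rho(n)<1$, $K_1(n)\le C_1(n)$ and $K_2(n)\le C_2(n)$. In particular, (4) holds.*

The Appendix contains the proof. Since (9) is exact, it also gives statements that do not involve the symbol $\lesssim$.

**Corollary 1.** *In the setting of Theorem 1, consider a sample path on which $\rho(n)\le\bar\rho<1$ for large $n$. Then*

$$\limsup_{n\to\infty}\epsilon_1(n)\le\frac1{1-\bar\rho}\limsup_{n\to\infty}\Big(6(1+q)\nu(n-1)+\sqrt3\,\mu g(n)+\zeta(n)\Big). \tag{12}$$

*Let $B(n)$ be the right side of (10). If moreover $\zeta(n)$, $g(n)-g(n-1)$ and $B(n)-B(n-1)$ tend to zero, then $\epsilon_1(n)\le B(n)+o(1)$.*

*Proof.* Iterating (9) gives (12). Under the further hypotheses, (9) reads

$$u(n)\le\rho(n-1)u(n-1)+\big(1-\rho(n-1)\big)B(n-1)+o(1).$$

Hence $x(n)=\max\{u(n)-B(n),0\}$ satisfies $x(n)\le\bar\rho\,x(n-1)+o(1)$, and so tends to zero. ∎

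## IV. EXAMPLES

### A. Size of the constants

Take $\mu\lambda_M=0.75$, $q=0.25$ and all ERIP constants equal to $0.01$, as in the example of [1]. Then (5) gives $C_1\approx39$ and $C_2\approx10\mu$, whereas (11) gives $K_1\approx10.4$ and $K_2\approx2.4\mu$.

The admissible range of step sizes is also wider. The condition $\Delta>0$ forces $\mu\lambda_M>1/2$. With $q=1-\mu\lambda_M$, the condition $\rho<1$ already holds when $\mu\lambda_M\ge5\delta_{4s}$. This is useful because direct averaging is intended for small steps.

### B. The role of the steady-state convention

The sign $\lesssim$ in (4) cannot be replaced by $\le$, even when direct averaging is exact. Let $N=s=1$, $\lambda=1-10^{-6}$, $\phi(n)=10^{-3}$ and $\mu\lambda_M=3/4$, with independent standard Gaussian noise. Then $\boldsymbol a(n)$ and $\boldsymbol r_\eta$ vanish, every ERIP constant equals $\lambda^n$, and $C_1(n)\to24+4\sqrt2<30$.

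For $n\ge2$, given the earlier noise samples, $p(n)$ is a non-constant affine function of $\eta_{n-1}$. Hence $\Lambda(n)=\{1\}$ almost surely, $e_o(n)=\eta_n$, and

$$c(n)-c=\tfrac14\big(c(n-1)-c\big)+750\,\eta_n .$$

Fix a large $n$ and all noise samples except $\eta_{n-1}$. The left side of (4) grows like $187.5\,|\eta_{n-1}|$. The right side is at most $30\,|\eta_{n-1}|$ plus a constant. The literal inequality therefore fails with positive probability.

## V. CONCLUSIONS

The steady-state bound of [1] was obtained from a single contraction inequality for the unpruned LMS iterate. The derivation needs no conditions beyond those of the original proof, and it improves the constants. As in [1], the terms neglected in the steady-state form are not shown to be small for any particular input model. Inequality (9) shows how an estimate of them would enter the error.

## APPENDIX
## PROOF OF THEOREM 1

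We use one fact about thresholding. Let $\boldsymbol x$ be $k$-sparse with support $T$, and let $S$ be the support of the $k$ largest entries of a vector $\boldsymbol v$. Then $\|\boldsymbol v_{|T}\|\le\|\boldsymbol v_{|S}\|$, so $\|\boldsymbol v_{|T\setminus S}\|\le\|\boldsymbol v_{|S\setminus T}\|=\|(\boldsymbol v-\boldsymbol x)_{|S\setminus T}\|$. Therefore

$$\|\boldsymbol x_{|S^c}\|\le\|(\boldsymbol v-\boldsymbol x)_{|T\setminus S}\|+\|\boldsymbol v_{|T\setminus S}\|\le\sqrt2\,\|(\boldsymbol v-\boldsymbol x)_{|S\cup T}\|. \tag{13}$$

*Pruning.* Put $\boldsymbol d(n)=\boldsymbol w(n)-\boldsymbol c$ and $S=\operatorname{supp}\boldsymbol c(n)$, so that $|S|\le s$. Applying (13) with $\boldsymbol x=\boldsymbol c$ and $\boldsymbol v=\boldsymbol w(n)$ gives

$$\epsilon_1^2(n)=\|\boldsymbol d_{|S}(n)\|^2+\|\boldsymbol c_{|S^c}\|^2\le3\|\boldsymbol d(n)\|^2=u^2(n). \tag{14}$$

Now fix $n\ge2$ with $\rho(n-1)<1$. The quantities $\boldsymbol A$, $\hat{\boldsymbol R}$, $\hat{\boldsymbol r}$, $\kappa$, $\delta=\delta_{4s}$, $\boldsymbol z=\boldsymbol D^{1/2}\boldsymbol\eta$ and $\nu=\|\boldsymbol z\|$ are taken at time $n-1$. Every other omitted time index is $n$. By (8), $\delta<1/2$.

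*Identification.* Let $\boldsymbol h=\boldsymbol c-\boldsymbol c(n-1)$. This vector is $2s$-sparse, and (1) and Table I give $\boldsymbol p=\boldsymbol A^H(\boldsymbol A\boldsymbol h+\boldsymbol z+\boldsymbol\theta)$.

Let $\boldsymbol m=\boldsymbol c_{|\Lambda^c}$ be the part of the true vector that the merged support misses. Since $\Lambda$ contains $\operatorname{supp}\boldsymbol c(n-1)$ and $\Omega$, we have $\|\boldsymbol m\|=\|\boldsymbol h_{|\Lambda^c}\|\le\|\boldsymbol h_{|\Omega^c}\|$. The set $U=\Omega\cup\operatorname{supp}\boldsymbol h$ has at most $4s$ elements. Using (13), (2) and (14) in turn,

$$\begin{aligned}\|\boldsymbol m\|&\le\sqrt2\,\big\|\big[(\boldsymbol A^H\boldsymbol A-\boldsymbol I)\boldsymbol h+\boldsymbol A^H(\boldsymbol z+\boldsymbol\theta)\big]_{|U}\big\|\\&\le\sqrt2\,\delta\|\boldsymbol h\|+\sqrt{2(1+\delta)}\,\big(\nu+\|\boldsymbol\theta\|\big)\\&\le\sqrt2\,\delta\,u(n-1)+\sqrt3\,\big(\nu+\|\boldsymbol\theta\|\big).\end{aligned} \tag{15}$$

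*LMS step.* Write $\boldsymbol w'=\boldsymbol w_{|\Lambda}(n-1)$, so that $\varepsilon=e_o-\boldsymbol\phi^T(\boldsymbol w'-\boldsymbol w_o)$. By the definition of $\boldsymbol a$,

$$\boldsymbol w(n)=\boldsymbol w'-\mu[\boldsymbol R(\boldsymbol w'-\boldsymbol w_o)]_{|\Lambda}+\mu\boldsymbol\phi^*_{|\Lambda}e_o+\boldsymbol a .$$

By (3), $[\boldsymbol R\boldsymbol w_o]_{|\Lambda}=[\boldsymbol R\boldsymbol c+\boldsymbol r_\eta]_{|\Lambda}$, which replaces the moving reference $\boldsymbol w_o$ by the true vector. Since $\boldsymbol w'-\boldsymbol c=\boldsymbol d_{|\Lambda}(n-1)-\boldsymbol m$, we obtain

$$\boldsymbol d(n)=\big[(\boldsymbol I-\mu\boldsymbol R)\boldsymbol d_{|\Lambda}(n-1)\big]_{|\Lambda}+\big(\mu[\boldsymbol R\boldsymbol m]_{|\Lambda}-\boldsymbol m\big)+\mu\boldsymbol\phi^*_{|\Lambda}e_o+\mu\boldsymbol r_{\eta|\Lambda}+\boldsymbol a . \tag{16}$$

By (6), the first term has norm at most $q\|\boldsymbol d(n-1)\|$.

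For the second term, let $V$ be either $\Omega$ or $\operatorname{supp}\boldsymbol c(n-1)$. Then $\boldsymbol m$ vanishes on $V$ and $|V\cup\operatorname{supp}\boldsymbol m|\le3s$, so (6) gives $\|\mu[\boldsymbol R\boldsymbol m]_{|V}\|\le q\|\boldsymbol m\|$. These two sets cover $\Lambda$, and $\boldsymbol m$ is supported outside $\Lambda$. The second term therefore has norm at most $\sqrt{1+2q^2}\,\|\boldsymbol m\|\le(1+q)\|\boldsymbol m\|$. Thus

$$\|\boldsymbol d(n)\|\le q\|\boldsymbol d(n-1)\|+(1+q)\|\boldsymbol m\|+\mu g(n)+\mu\|\boldsymbol r_{\eta|\Lambda}\|+\|\boldsymbol a\|. \tag{17}$$

*Correlated noise.* This step is needed only if $\boldsymbol r_{\eta|\Lambda}\ne\boldsymbol 0$. From $\hat{\boldsymbol r}-\hat{\boldsymbol R}\boldsymbol c=t\boldsymbol A^H\boldsymbol z$ we get

$$\boldsymbol r_\eta=t\boldsymbol A^H\boldsymbol z+(\boldsymbol r-\hat{\boldsymbol r})-(\boldsymbol R-\hat{\boldsymbol R})\boldsymbol c .$$

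By (6), $\mu t\|\boldsymbol A_\Lambda\|^2=\mu\|\hat{\boldsymbol R}_\Lambda\|\le1+q+\mu\|\boldsymbol R-\hat{\boldsymbol R}\|$. By (2), $\|\boldsymbol A_\Lambda\|\ge1/\sqrt2$. Dividing gives $\mu t\|\boldsymbol A_\Lambda\|\le\sqrt2\,(1+q+\mu\|\boldsymbol R-\hat{\boldsymbol R}\|)$. Together with the trivial bound $\|\boldsymbol r_{\eta|\Lambda}\|\le\|\boldsymbol r_\eta\|$, this yields

$$\mu\|\boldsymbol r_{\eta|\Lambda}\|\le\sqrt2\,(1+q)\nu+\mu\min\{\|\boldsymbol r_\eta\|,\kappa\}. \tag{18}$$

*Parts (a) and (b).* Insert (15) and (18) in (17) and multiply by $\sqrt3$. The coefficient of $u(n-1)$ is $q+\sqrt6(1+q)\delta=\rho(n-1)$. That of $\nu$ is $(3+\sqrt6)(1+q)\le6(1+q)$, and that of $\|\boldsymbol\theta\|$ is $3(1+q)\le6$. This proves (9), and with (14) it proves (a).

Dropping $\zeta(n)$ and identifying consecutive times turns (9) into

$$\big(1-\rho(n)\big)u(n)\lesssim6(1+q)\nu(n)+\sqrt3\,\mu g(n).$$

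Since $\epsilon_1(n)\le u(n)$, part (b) follows.

*Part (c).* All constants are now taken at time $n$. Split a set $U$ with $|U|\le4s$ into four parts of size at most $s$. Each block of the resulting $4\times4$ partition of $\boldsymbol A_U^H\boldsymbol A_U-\boldsymbol I$ lies in a principal submatrix of order at most $2s$, and so has norm at most $\delta_{2s}$. Hence $\delta_{4s}\le4\delta_{2s}$, a case of [2, Corollary 3.4]. It follows that

$$\alpha\ge2(\delta_{2s}+\delta_{4s})\ge\tfrac52\,\delta_{4s}\ge\sqrt6\,\delta_{4s},\qquad \beta\ge2+2\xi\ge6 .$$

Since $q\ge0$, (5) gives $0<\Delta(n)\le1-\rho(n)$, and the numerator of $C_1(n)$ is at least $6(1+q)$. Comparing with (11), we conclude that $K_1(n)\le C_1(n)$ and $K_2(n)\le C_2(n)$. ∎

## REFERENCES

[1] G. Mileounis, B. Babadi, N. Kalouptsidis, and V. Tarokh, "An adaptive greedy algorithm with application to nonlinear communications," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010. Equation numbers refer to the manuscript in Harvard's DASH repository.

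[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, pp. 301–321, 2009.

[3] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[4] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, pp. 265–274, 2009.

[5] S. Foucart, "Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants," in *Approximation Theory XIII: San Antonio 2010*. Springer, 2012.

[6] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

[7] S. Theodoridis, Y. Kopsinis, and K. Slavakis, "Sparsity-aware learning and compressed sensing: An overview," arXiv:1211.5231, 2012.

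[8] S. Chouvardas, G. Mileounis, N. Kalouptsidis, and S. Theodoridis, "Greedy sparsity-promoting algorithms for distributed learning," arXiv:1410.3682, 2014.

[9] L. Flokas and P. Maragos, "Hard threshold least mean squares algorithm," arXiv:1608.01128, 2016.

[10] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013, ch. 6.

[11] S. Haykin, *Adaptive Filter Theory*. Prentice Hall, 1996.
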